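# SILO: Zero Leave-One-Out Leakage Under Local Differential Privacy with a Known Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

When a user reports correlated attributes, discarding the report on one attribute rarely hides it, because the remaining reports still predict it. We ask whether every attribute can be made exactly independent of all the other reports taken together, while each report stays informative about its own attribute.

We answer this with SILO, an $\varepsilon$-locally differentially private mechanism with this property for any known prior. For $n$ binary attributes, report $k$ has covariance at least $\frac{\sqrt2}{\pi\sqrt n}\tanh(\varepsilon/2)\,\delta_k$ with attribute $k$. Here $\delta_k$ is the $L_1$ distance from the centered attribute to the span of the other centered attributes, and $\tanh(\varepsilon/2)\,\delta_k$ is the best that the report could achieve on its own. Applying existing perfect-privacy constructions to one sampled attribute retains a fraction $1/n$ of this benchmark. For $n=2^m-1$, our worst-case guarantee is within a factor $\pi$ of optimal at every $\varepsilon$. When only $r$ of the $n$ bits are requested and each remaining bit must be hidden, the optimal worst-case fraction is $\Theta(\max\{1/r,\,1/\sqrt{r\log(en/r)}\})$. The constructions extend to all finite alphabets.

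**Keywords:** Local differential privacy, Attribute inference, Perfect privacy, Information theory

## 1 Introduction

A service that collects a record $X=(X_1,\dots,X_n)$ often stores one randomized report $Y_k$ per attribute. It may later delete $Y_k$, or withhold it from a team that has no need for $X_k$. Neither step protects $X_k$ if the other reports, written $Y_{-k}$, still reveal it.

Jayawardana, Ding and Thilakarathna [1] study such dependencies under local differential privacy (LDP). They evaluate their mechanism, CoP, against attackers who predict $X_k$ from $Y_{-k}$. They also identify two routes to controlling disclosure. The first is to reduce $I(X_k;Y_{-k})$ directly. They set this route aside, reasoning that accurate reports on correlated attributes must say something about $X_k$. CoP follows the second route, which makes the reports redundant.

We return to the first route and ask for its strongest form:

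> Can $I(X_k;Y_{-k})$ be **exactly zero for every $k$ at once**, and what does this cost in accuracy?

We call such a mechanism *isolating*. Under isolation, every attacker who predicts $X_k$ from $Y_{-k}$ does no better than one who sees only the prior. The lower bound in [1, Theorem 3.2] does not exclude this. It assumes that $X_k\to X_{-k}\to Y_{-k}$ is a Markov chain, whereas we let every report depend on the whole record.

Three existing ideas come close. (i) Perfect-privacy constructions [4, 5] produce *one* report that is independent of each other attribute. Several such reports can still leak jointly. (ii) Sampling a single attribute [15] avoids joint leakage, but divides accuracy by $n$. (iii) The mechanisms of Duchi, Jordan and Wainwright [2] lose only a factor $\sqrt n$, but do not cancel correlations.

We propose **SILO** (score-based isolation, leave-one-out), which is exactly isolating and loses only a factor of order $\sqrt n$ on binary attributes. For example, let the attributes be copies of a hidden fair bit, each flipped independently with probability $1/4$. Under independent randomized response with correlation of order $1/\sqrt n$, a majority vote over $Y_{-k}$ predicts $X_k$ with constant advantage. At any fixed $\varepsilon$, SILO has correlation of the same order, and the advantage is zero.

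Section 3 establishes the benchmarks, Section 4 designs the mechanism, and Section 5 proves its optimality. All results assume that the prior is known. Our **contributions** are as follows.

1. We give an explicit isolating $\varepsilon$-LDP mechanism. On $n$ bits, every attribute simultaneously retains a fraction $\sqrt2/(\pi\sqrt n)$ of its best stand-alone accuracy (Theorem 4.3). The analysis rests on a variance inequality for subspaces of $L_1$ (Lemma 4.2).
2. For $n=2^m-1$ bits, we show that no mechanism can guarantee more than $\pi$ times this fraction, even with $\varepsilon=\infty$ (Theorem 5.1).
3. When $r$ of $n$ bits are requested, we determine the worst-case fraction up to absolute constants, for all $r$, $n$ and $\varepsilon$ (Theorems 4.4 and 5.2).

## 2 Preliminaries and Problem Statement

### 2.1 Local Differential Privacy

The attributes take values in finite alphabets $\mathcal X_1,\dots,\mathcal X_n$, each of size at least two. The record has prior $\mu$ with support $\Omega$. We write
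$$d=\sum_{j=1}^n(|\mathcal X_j|-1),$$
so $d=n$ for binary attributes.

The service requests a set $\mathcal R\subseteq[n]$ of $r\ge1$ attributes. A mechanism $Q$ outputs finite-valued reports $Y=(Y_k)_{k\in\mathcal R}$. Unless stated otherwise, $\mathcal R=[n]$.

**Definition 2.1 (LDP).** *A mechanism is $\varepsilon$-LDP if $Q(y|x)\le e^\varepsilon Q(y|x')$ for all outputs $y$ and all records $x,x'$.*

We allow $\varepsilon=\infty$, meaning no constraint. Throughout, $\tau=\tanh(\varepsilon/2)\in(0,1]$, so that $(1+\tau)/(1-\tau)=e^\varepsilon$. Logarithms are natural unless marked.

### 2.2 Measuring Leakage and Utility

Let $Y_{-k}=(Y_j)_{j\in\mathcal R\setminus\{k\}}$. If $k\notin\mathcal R$, this is all of $Y$. Following [1], the *direct information leakage* (DIL) of attribute $k$ is $I(X_k;Y_k)$. Its *correlation-induced information leakage* (CIL) is $I(X_k;Y_{-k}|Y_k)$.

**Definition 2.2 (Isolation).** *A mechanism is isolating if $I(X_k;Y_{-k})=0$ for every $k\in[n]$.*

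For each requested attribute, the service fixes a statistic of interest $\phi_k:\mathcal X_k\to[-1,1]$. For a bit, we always take $X_k\in\{\pm1\}$ and $\phi_k(X_k)=X_k$. Let $\bar\phi_k=\phi_k(X_k)-\mathbb E\phi_k(X_k)$. The *accuracy* of report $k$ is
$$\rho_k=\mathbb E\big|\mathbb E[\bar\phi_k\mid Y_k]\big|=\max_{s}\ \mathbb E[\bar\phi_k\,s(Y_k)],\tag{1}$$
where $s$ ranges over $\{\pm1\}$-valued functions. For a fair bit, the best guess from $Y_k$ succeeds with probability $(1+\rho_k)/2$. In general, Pinsker's inequality gives $I(X_k;Y_k)\ge\rho_k^2/2$.

### 2.3 Threat Model

The adversary knows $\mu$ and $Q$, has unlimited computing power, and does not see the user's random coins. An adversary who holds all of $Y$ is limited by LDP. An adversary who holds $Y_{-k}$ must learn nothing about $X_k$. The index $k$ need not be known at collection time.

### 2.4 Problem Statement

Given $\mu$, $\mathcal R$ and $\varepsilon$, we seek an isolating $\varepsilon$-LDP mechanism for which all the accuracies $\rho_k$, $k\in\mathcal R$, are large. Our mechanisms report one bit per requested attribute. Our converses allow arbitrary finite report alphabets, except in Proposition 5.4.

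## 3 Analyzing Leave-One-Out Leakage in LDP

For functions on $\Omega$, write $\langle f,u\rangle=\mathbb E[f(X)u(X)]$ and $\|u\|_1=\mathbb E|u(X)|$. Let $\mathcal E$ be the span of all mean-zero functions of a single attribute, so $\dim\mathcal E\le d$. Let $\mathcal E_{-k}$ be the corresponding span over the attributes other than $k$. Define the *residual*
$$\delta_k=\min_{u\in\mathcal E_{-k}}\|\bar\phi_k-u\|_1 .\tag{2}$$
By linear programming duality, there is $g_k:\Omega\to[-1,1]$ with
$$\langle g_k,\bar\phi_k\rangle=\delta_k,\qquad \langle g_k,u\rangle=0\quad\text{for all }u\in\mathcal E_{-k}.\tag{3}$$
We take $g_k=0$ when $\delta_k=0$, and extend $g_k$ by zero outside $\Omega$.

For bits, three facts help to interpret the residual.

- All residuals are positive exactly when the covariance matrix is nonsingular.
- $\delta_k$ is at least twice the Bayes error of predicting $X_k$ from the other true attributes, since a conditional median minimizes $L_1$ error. In the example of Section 1, $\delta_k\ge1/2$.
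- Pairwise independent fair bits have $\delta_k=1$, with $g_k=X_k$.

**Proposition 3.1.** *Every isolating $\varepsilon$-LDP mechanism has $\rho_k\le\tau\delta_k$ for all $k\in\mathcal R$. The mechanism*
$$Q(y|x)=2^{-r}\Big(1+\frac{\tau}{r}\sum_{k\in\mathcal R}y_kg_k(x)\Big),\qquad y\in\{\pm1\}^{\mathcal R},\tag{4}$$
*is isolating and $\varepsilon$-LDP, with $\rho_k=\tau\delta_k/r$.*

Thus $\tau\delta_k$ is exactly the optimum when only attribute $k$ is requested. Mechanism (4) serves one randomly chosen attribute and fills the other reports with coin flips. The next result shows that some loss from serving all attributes is unavoidable.

**Theorem 3.2.** *For every prior, every isolating $\varepsilon$-LDP mechanism satisfies*
$$\frac12\sum_{k\in\mathcal R}\rho_k^2\le\sum_{k\in\mathcal R}I(X_k;Y_k)\le I(X;Y)\le\frac{\varepsilon^2}{8}.$$
*If the attributes are independent, the same holds without isolation.*

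Both proofs are in Appendix A.1. For $n$ bits with residuals bounded below and $\varepsilon\le1$, these results place the best common accuracy between orders $\varepsilon/n$ and $\varepsilon/\sqrt n$. Next, we attain the upper end.

## 4 Designing SILO

### 4.1 From Smooth Noise to Isolation

Take a noise vector whose density changes slowly under shifts, and tilt it by its own score, the gradient of its negative log-density. By integration by parts, correlating the output with a function of the record then has the same effect as shifting the noise. If a shift leaves a group of reports unchanged, that group is uncorrelated with the function.

**Lemma 4.1.** *Let $Z$ have an even density $e^{-V}$ on a Euclidean space $F$, with $V$ locally Lipschitz. Let $T:\mathcal E\to F$ and $\lambda_k:F\to\mathbb R$, $k\in\mathcal R$, be linear maps such that, for all $z\in F$ and $u\in\mathcal E$,*
$$|V(z+Tu)-V(z)|\le\|u\|_1,\qquad \lambda_k(Tu)=\langle g_k,u\rangle .\tag{5}$$
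*Then there is an isolating $\varepsilon$-LDP mechanism with reports in $\{\pm1\}$ such that, whenever $\delta_k>0$,*
$$\mathbb E[\bar\phi_kY_k]=2\tau\delta_k\,p_k(0).$$
*Here $p_k$ is the density of $\lambda_k(Z)$, which is continuous.*

The proof is in Appendix A.2.

### 4.2 Choosing the Noise

The simplest choice in (5) is $F=\mathcal E$, with $T$ the identity and $V(w)=\|w\|_1$ up to a constant. It remains to show that each $\langle g_k,W\rangle$ concentrates near zero. For a general norm in dimension $m$, a functional of norm one can have standard deviation of order $m$, as with a coordinate under the $\ell_\infty$ norm. That would only recover (4). Subspaces of $L_1$ behave better.

**Lemma 4.2.** *Let $\mathcal E$ be any $m$-dimensional space of functions on a finite probability space with full support. Let $W\in\mathcal E$ have density proportional to $e^{-\|w\|_1}$. For every function $g$ with $|g|\le1$,*
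$$\mathbb E\langle g,W\rangle^2\le\pi m .$$
*If $\langle g,\cdot\rangle$ is nonzero on $\mathcal E$, then the density of $\langle g,W\rangle$ at zero is at least $1/(\pi\sqrt{2m})$.*

The bound does not depend on the size of the probability space, which may be exponential in $m$. The proof, in Appendix A.3, combines homogeneity with a correlation inequality for Gaussian mixtures.

### 4.3 Perturbing Using SILO

**Algorithm 1 (SILO).** On input $x$:

1. Privately draw $W\in\mathcal E$ with density proportional to $e^{-\|w\|_1}$.
2. Let $b=\operatorname{sign}W(x)$, with $b=0$ if $W(x)=0$ or $x\notin\Omega$.
3. Draw $B\in\{\pm1\}$ with mean $\tau b$.
4. For each $k\in\mathcal R$, report $Y_k=+1$ if $\langle g_k,BW\rangle\ge0$, and $Y_k=-1$ otherwise.

For bits with nonsingular covariance, the $g_k$ need not be computed. Step 1 draws $W\in\mathbb R^n$ with density proportional to
$$\exp\big(-\mathbb E\,|w\cdot(X-\mathbb EX)|\big).$$
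Steps 2 and 3 apply randomized response to the sign of $W\cdot(x-\mathbb EX)$, and the reports are $Y_k=B\operatorname{sign}(W_k)$. Step 1 does not use the record and can be run in advance.

**Theorem 4.3.** *For every prior and every $\varepsilon\in(0,\infty]$, SILO is isolating and $\varepsilon$-LDP. For all $k\in\mathcal R$ simultaneously,*
$$\rho_k\ \ge\ \mathbb E[\bar\phi_kY_k]\ \ge\ \frac{\sqrt2}{\pi}\cdot\frac{\tau\delta_k}{\sqrt d}.$$

The proof is in Appendix A.4.

### 4.4 Collecting a Subset of the Attributes

Data minimization often means requesting $r\ll n$ attributes. Isolation then also hides each unrequested attribute from the entire output. A different noise makes the dependence on the number of hidden attributes logarithmic.

**Theorem 4.4.** *There is an absolute constant $c>0$ with the following property. For every prior, every $\mathcal R$ and every $\varepsilon\in(0,\infty]$, some isolating $\varepsilon$-LDP mechanism with binary reports has*
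$$\rho_k\ \ge\ c\,\tau\delta_k\max\Big\{\frac1r,\ \frac1{\sqrt{r\log(ed/r)}}\Big\}\qquad\text{for all }k\in\mathcal R.$$

The proof, in Appendix A.5, uses the $\ell_1$ sparsification theorem of Reis and Rothvoss [9]. When all $n$ attributes are requested and each has $t$ values, the loss is $O(\sqrt{n\log t})$.

## 5 Evaluation

Our evaluation is analytical. All attributes in this section are bits.

### 5.1 Optimality for Full Collection

Let $n=2^m-1$. The *parity prior* draws $U$ uniformly from $\mathbb F_2^m$ and sets $X_a=(-1)^{a\cdot U}$ for each $a\ne0$. These are pairwise independent fair bits, so $\delta_a=1$.

**Theorem 5.1.** *Under the parity prior, for every $\varepsilon\in(0,\infty]$, every isolating $\varepsilon$-LDP mechanism has*
$$\min_a\rho_a\le\tau\sqrt{\frac{2}{n+1}} .$$

This is less than $\pi$ times the guarantee of Theorem 4.3. The bound persists at $\varepsilon=\infty$, so in the worst case the loss of $\sqrt n$ is caused by isolation itself.

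At high privacy, SILO is also near-optimal on each individual prior with large residuals. Suppose that $\varepsilon\le1$ and all $\delta_k\ge\delta>0$. Theorem 3.2 gives $\min_k\rho_k\le\varepsilon/(2\sqrt n)$, which is at most $2.5/\delta$ times the guarantee of SILO. The same upper bound holds for *every* $\varepsilon$-LDP mechanism on $n$ independent bits. For fixed $\delta$, therefore, SILO removes all leave-one-out leakage at the accuracy that is optimal, up to a constant, for independent data.

### 5.2 Optimality for Partial Collection

**Theorem 5.2.** *There is an absolute constant $C$ with the following property. For all $1\le r\le n$, there are a prior on $n$ bits and a set $\mathcal R$ of size $r$, with $\delta_k\ge1/3$ on $\mathcal R$, such that for every $\varepsilon\in(0,\infty]$ every isolating $\varepsilon$-LDP mechanism has*
$$\min_{k\in\mathcal R}\frac{\rho_k}{\tau\delta_k}\le C\max\Big\{\frac1r,\ \frac1{\sqrt{r\log(en/r)}}\Big\}.$$

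Together with Theorem 4.4, this determines the worst-case rate.

**Corollary 5.3.** *Consider the largest fraction of $\tau\delta_k$ that can be guaranteed to all $r$ requested attributes, over all priors on $n$ bits. Uniformly in $\varepsilon$, it equals*
$$\Theta\Big(\max\Big\{\frac1r,\ \frac1{\sqrt{r\log(en/r)}}\Big\}\Big).$$

Sampling one attribute is thus worst-case optimal, up to constants, exactly when $r=O(\log n)$.

### 5.3 Isolation and CIL

Isolation does not imply zero CIL. The reports $Y_{-k}$ are useless for $X_k$ on their own, but may help once $Y_k$ is known. With binary reports, demanding both properties can destroy the gain over sampling.

**Proposition 5.4.** *Under the parity prior, an isolating $\varepsilon$-LDP mechanism with binary reports and zero CIL for every attribute has $\min_a\rho_a\le2\tau/(n+1)$. Mechanism (4), with $g_a=X_a$, has both properties and accuracy $\tau/n$.*

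The proofs for this section are in Appendices A.6 and A.7.

## 6 Discussion and Future Work

**Knowledge of the prior.** The LDP guarantee holds whatever prior is supplied. Exact isolation requires the true prior and an exact draw of the noise. We have not analyzed finite-precision sampling or estimated priors. The construction in Theorem 4.4 also inherits the cost of finding a sparsifier, for which [9] gives no polynomial-time algorithm.

**Deleting several reports.** Isolation protects each attribute separately. To protect groups of at most $s$ bits, let $\mathcal E$ be spanned by mean-zero functions of at most $s$ attributes. Let $\mathcal E_{-k}$ be spanned by those that do not involve $k$, and call the resulting residual $\delta_k^{(s)}$.

If $|S|\le s$, then each $g_j$ with $j\notin S$ is orthogonal to every mean-zero function of $X_S$. Also $\dim\mathcal E\le(en/s)^s$. The proofs of Lemma 4.1 and Theorem 4.4 therefore apply unchanged. They make $X_S$ jointly independent of $Y_{\mathcal R\setminus S}$ for every such $S$, with
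$$\rho_k\ge c'\,\frac{\tau\delta_k^{(s)}}{\sqrt{rs\log(en/s)}}$$
for an absolute constant $c'>0$.

**Future directions.** We do not know whether this dependence on $s$ is necessary. It also remains open to close the factor $\pi$, and to characterize the optimum for each prior when the residuals are small or $\varepsilon$ is large.

## 7 Related Work

### 7.1 Correlated Attributes and Perfect Privacy

CoP [1] supplies the quantities and the attack that we study. Work on correlation-induced privacy leakage [8] quantifies the disclosure caused by given mechanisms.

Calmon, Makhdoumi and Médard [4] characterize when a useful release can be independent of a secret. Rassouli, Rosas and Gündüz [5] construct a single release that is independent of each of several samples, by perturbing the prior within a null space. Their work is the closest to ours, and the case $r=1$ of Proposition 3.1 is an LDP version of their argument. Redaction mechanisms [6, 7] protect a designated part of a correlated sequence. Our setting has $n$ overlapping constraints, each protecting a different attribute from a different group of reports.

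### 7.2 Mechanisms and Geometric Tools

Randomizing the side of a random hyperplane is due to Duchi, Jordan and Wainwright [2]. Densities of the form $e^{-\|w\|}$ are the $K$-norm noise of Hardt and Talwar [3]. We use this noise for the hyperplane's normal vector, with a norm determined by the prior. The integration by parts is Stein's identity [16].

Gaussian mixtures are an established tool for sections of the $\ell_1$ ball [11]. Positive association of the mixing variables has been used for random surfaces, for example by Sellke [12].

The scale $\sqrt{r\log(N/r)}$ is familiar from private query release [3] and random polytopes [17]. We do not claim it as new for those problems, and we prove the versions we need. The sign matrix in Appendix A.7 is a classical Euclidean embedding [13].

**Summary and Gap.** Combining [5] with attribute sampling gives isolation with a loss of $n$ on $n$ bits. We know of no earlier isolating mechanism with a smaller loss for general priors.

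## 8 Conclusion

With a known prior, all leave-one-out leakage can be removed at once. On $n$ bits, each report can retain a fraction of order $1/\sqrt n$ of its stand-alone accuracy, and this order is optimal in the worst case. When only $r$ bits are requested, hiding the others costs an additional factor of order at most $\sqrt{\log(en/r)}$.

## References

[1] S. Jayawardana, M. Ding, K. Thilakarathna. CoP: Coordinated Perturbation for Controlled Disclosure Under Local Differential Privacy. *PoPETs* 2026(4), 793–813.

[2] J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA* 113, 2018.

[3] M. Hardt, K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[4] F. Calmon, A. Makhdoumi, M. Médard. Fundamental limits of perfect privacy. *ISIT*, 2015.

[5] B. Rassouli, F. Rosas, D. Gündüz. Data disclosure under perfect sample privacy. arXiv:1904.01711.

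[6] F. Ye, H. Cho, S. El Rouayheb. Mechanisms for hiding sensitive genotypes with information-theoretic privacy. *IEEE Trans. Inf. Theory* 68, 2022.

[7] L. Massny, R. Bitar, F. Ye, S. El Rouayheb. The right to be forgotten under correlation: privacy–utility tradeoffs. arXiv:2610.17088.

[8] S. Jayawardana, S. Ulukus, M. Ding, K. Thilakarathna. The hidden cost of correlation: rethinking privacy leakage in local differential privacy. arXiv:2508.12539.

[9] V. Reis, T. Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147.

[10] S. Karlin, Y. Rinott. Classes of orderings of measures and related correlation inequalities. I. *J. Multivariate Anal.* 10, 1980.

[11] A. Eskenazis, P. Nayar, T. Tkocz. Gaussian mixtures: entropy and geometric inequalities. *Ann. Probab.* 46, 2018.

[12] M. Sellke. Localization of random surfaces with monotone potentials and an FKG-Gaussian correlation inequality. Preprint, 2024.

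[13] G. Schechtman. Random embeddings of Euclidean spaces in sequence spaces. *Israel J. Math.* 40, 1981.

[14] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[15] T. Wang, J. Blocki, N. Li, S. Jha. Locally differentially private protocols for frequency estimation. *USENIX Security*, 2017.

[16] C. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1981.

[17] A. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. *Adv. Math.* 195, 2005.

## A Proof of Theorems

### A.1 Proofs of Proposition 3.1 and Theorem 3.2

*Proof of Proposition 3.1.* Let $p,p'$ be the probabilities of an output event under two inputs. Adding $p\le e^\varepsilon p'$ and $1-p'\le e^\varepsilon(1-p)$ gives $p-p'\le\tau$, which is also trivially true for $\varepsilon=\infty$.

Fix a sign function $s$ and let $f(x)=\mathbb E[s(Y_k)|X=x]$. The range of $f$ has length at most $2\tau$, so $|f-c|\le\tau$ for some constant $c$. Isolation makes $Y_k$ independent of each $X_j$ with $j\ne k$, so $f$ is orthogonal to $\mathcal E_{-k}$. For every $u\in\mathcal E_{-k}$,
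$$\mathbb E[\bar\phi_ks(Y_k)]=\langle f-c,\bar\phi_k-u\rangle\le\tau\|\bar\phi_k-u\|_1 .$$
Hence $\rho_k\le\tau\delta_k$.

In (4), the factor in parentheses lies in $[1-\tau,1+\tau]$, which gives LDP. The law of $Y_{-k}$ given $x$ involves only the $g_j$ with $j\ne k$. By (3), these are orthogonal to all mean-zero functions of $X_k$, which gives isolation. Finally, $\mathbb E[\bar\phi_k\mathbf 1\{Y_k=\pm1\}]=\pm\tau\delta_k/(2r)$. □

*Proof of Theorem 3.2.* The first inequality is Pinsker's. Order the reports and write $Y_{<k}$ for those preceding $k$. Isolation gives $I(X_k;Y_{<k})=0$, so
$$I(X;Y)\ge\sum_kI(X_k;Y_k|Y_{<k})=\sum_kI(X_k;Y_k,Y_{<k})\ge\sum_kI(X_k;Y_k).$$
For independent attributes, use $\sum_kI(X_k;Y)\le I(X;Y)$ instead.

For the last inequality, assume $\varepsilon<\infty$. If $\nu$ is a posterior of $X$, then $L=\log(\nu/\mu)$ ranges over an interval of length at most $\varepsilon$. Hoeffding's lemma gives
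$$0=\log\mathbb E_\nu e^{-L}\le-\mathbb E_\nu L+\varepsilon^2/8.$$
Averaging over outputs gives $I(X;Y)\le\varepsilon^2/8$. □

### A.2 Proof of Lemma 4.1

*Construction.* The gradient $\nabla V(z)$ exists almost everywhere and is odd in $z$. By (5), the functional $u\mapsto\nabla V(z)\cdot Tu$ has norm at most one on $(\mathcal E,\|\cdot\|_1)$. The Hahn–Banach theorem gives $f_z:\Omega\to[-1,1]$ with
$$\langle f_z,u\rangle=\nabla V(z)\cdot Tu\qquad\text{for all }u\in\mathcal E.\tag{6}$$
Choose $f_z$ to be measurable and odd in $z$, for instance by taking the solution of least Euclidean norm. Set $f_z=0$ outside $\Omega$ and wherever the gradient does not exist.

On input $x$, draw $\widetilde Z$ with density
$$e^{-V(z)}\big(1+\tau f_z(x)\big).\tag{7}$$
This integrates to one because $V$ is even and $f_z$ is odd. Report $Y_k=+1$ if $\lambda_k(\widetilde Z)\ge0$, and $Y_k=-1$ otherwise. The tilt lies in $[1-\tau,1+\tau]$, so the mechanism is $\varepsilon$-LDP.

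*The shift identity.* Let $u\in\mathcal E$ and let $\Psi$ be bounded and measurable. Since $\mathbb Eu(X)=0$, equations (6) and (7) give
$$\mathbb E[u(X)\Psi(\widetilde Z)]=\tau\int\Psi(z)\,(\nabla V(z)\cdot Tu)\,e^{-V(z)}dz=\tau\,\frac{d}{dt}\Big|_{t=0}\mathbb E\Psi(Z+tTu).\tag{8}$$
Differentiation under the integral is valid because (5) gives
$$|e^{-V(z-tTu)}-e^{-V(z)}|\le(e^{|t|\|u\|_1}-1)\,e^{-V(z)}.$$

*Isolation.* Let $u$ be a mean-zero function of $X_k$, for any $k\in[n]$. For every $j\in\mathcal R\setminus\{k\}$ we have $\lambda_j(Tu)=\langle g_j,u\rangle=0$. If $\Psi$ depends only on these $\lambda_j$, it is invariant under shifts along $Tu$, so (8) vanishes. Thus every function of $X_k$ is uncorrelated with every function of $Y_{-k}$, and the two are independent.

*Accuracy.* Suppose $\delta_k>0$ and take $u=\bar\phi_k$, so that $\lambda_k(Tu)=\delta_k$. Integrating the density of $Z$ over level sets of $\lambda_k$ and using (5) shows that $\log p_k$ is Lipschitz. In particular, $p_k$ is continuous. Now (8) gives
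$$\mathbb E[\bar\phi_kY_k]=\tau\,\frac d{dt}\Big|_{t=0}\mathbb E\operatorname{sign}(\lambda_k(Z)+t\delta_k)=2\tau\delta_kp_k(0).\qquad\square$$

### A.3 Proof of Lemma 4.2

We use the continuous FKG inequality [10]: *if a positive smooth density on $(0,\infty)^N$ has a logarithm with nonnegative mixed second partial derivatives, then any two nonnegative coordinatewise nonincreasing functions satisfy $\mathbb E[fh]\ge\mathbb Ef\,\mathbb Eh$.*

Identify $\mathcal E$ with $\mathbb R^m$. For each point $i$ of the probability space, write its mass times $w(i)$ as $v_i\cdot w$. Discard the zero vectors. The remaining $v_1,\dots,v_N$ span $\mathbb R^m$, and
$$\|w\|_1=\sum_i|v_i\cdot w|,\qquad\langle g,w\rangle=\xi\cdot w,\qquad\xi=\sum_ig(i)v_i .$$
We may assume $\xi\ne0$.

**Step 1: A Gaussian mixture.** The Laplace transform of the Lévy density gives
$$e^{-|t|}=\int_0^\infty e^{-st^2/2}\eta(s)\,ds,\qquad\eta(s)=(2\pi)^{-1/2}s^{-3/2}e^{-1/(2s)}.$$
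Put $A(s)=\sum_is_iv_iv_i^{\mathsf T}$. We can then generate $W$ by drawing $S\in(0,\infty)^N$ with density proportional to
$$\det A(s)^{-1/2}\prod_i\eta(s_i),$$
and drawing $W$ from $\mathcal N(0,A(S)^{-1})$. For $i\ne j$, the mixed partial derivative of the log-density of $S$ is $\frac12(v_i^{\mathsf T}A^{-1}v_j)^2\ge0$. Hence FKG applies to $S$.

With $A=A(S)$ and $c_0=\sqrt{2/\pi}$, define
$$\alpha=\xi^{\mathsf T}A^{-1}\xi,\qquad q_i=v_i^{\mathsf T}A^{-1}v_i,\qquad b_i=v_i^{\mathsf T}A^{-1}\xi,\qquad\beta=c_0\sum_i\sqrt{q_i}.$$
Then $\alpha=\mathbb E[(\xi\cdot W)^2|S]$ and $\beta=\mathbb E[\|W\|_1|S]$. Both are nonincreasing in every $S_i$, so
$$\mathbb E[\alpha\beta]\ge\mathbb E\alpha\,\mathbb E\beta.\tag{9}$$

**Step 2: Homogeneity.** If $h$ is a homogeneous polynomial of degree $j$, then $\int h(w)e^{-t\|w\|_1}dw$ is proportional to $t^{-m-j}$. Differentiating at $t=1$, for $h=1$ and $h=(\xi\cdot w)^2$, gives
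$$\mathbb E\beta=m,\qquad\mathbb E\big[(\xi\cdot W)^2\|W\|_1\big]=(m+2)\,\mathbb E\alpha<\infty.\tag{10}$$

Given $S$, write $\xi\cdot W=(b_i/q_i)(v_i\cdot W)+G_i$, where $G_i$ is an independent centered Gaussian of variance $\alpha-b_i^2/q_i$. The first and third absolute moments of $v_i\cdot W$ are $c_0q_i^{1/2}$ and $2c_0q_i^{3/2}$. Therefore
$$\mathbb E\big[(\xi\cdot W)^2|v_i\cdot W|\ \big|\ S\big]=c_0\Big(\alpha\sqrt{q_i}+\frac{b_i^2}{\sqrt{q_i}}\Big).$$
Summing over $i$ and using (10),
$$(m+2)\,\mathbb E\alpha=\mathbb E[\alpha\beta]+c_0\,\mathbb E\sum_i\frac{b_i^2}{\sqrt{q_i}}.$$
By (9), the first term on the right is at least $m\,\mathbb E\alpha$. Hence
$$c_0\,\mathbb E\sum_i\frac{b_i^2}{\sqrt{q_i}}\le2\,\mathbb E\alpha.\tag{11}$$

**Step 3: Using $|g|\le1$.** We have $\alpha=\sum_ig(i)b_i\le\sum_i|b_i|$. Cauchy–Schwarz gives
$$\alpha^2\le\frac{\beta}{c_0}\sum_i\frac{b_i^2}{\sqrt{q_i}}.$$
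Combining this with (11), and applying Cauchy–Schwarz once more,
$$2\,\mathbb E\alpha\ge c_0^2\,\mathbb E\frac{\alpha^2}{\beta}\ge c_0^2\,\frac{(\mathbb E\alpha)^2}{\mathbb E\beta}=\frac{2(\mathbb E\alpha)^2}{\pi m}.$$
Thus $\mathbb E(\xi\cdot W)^2=\mathbb E\alpha\le\pi m$.

Finally, the density of $\xi\cdot W$ at zero is $\mathbb E(2\pi\alpha)^{-1/2}$. By Jensen's inequality, this is at least $(2\pi\mathbb E\alpha)^{-1/2}\ge1/(\pi\sqrt{2m})$. □

### A.4 Proof of Theorem 4.3

The case $\mathcal E=\{0\}$ is trivial. Otherwise, apply Lemma 4.1 with $F=\mathcal E$, $T$ the identity, $Z=W$ and $\lambda_k=\langle g_k,\cdot\rangle$. Condition (5) is the triangle inequality.

For almost every $w$, the derivative of $\|w\|_1$ in direction $u$ is $\langle\operatorname{sign}w,u\rangle$. We may therefore take $f_w=\operatorname{sign}w$ in (6). By the symmetry of $W$, the vector $BW$ in Algorithm 1 has exactly the density (7).

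For $\delta_k>0$, Lemma 4.2 gives $2p_k(0)\ge\sqrt2/(\pi\sqrt d)$, which is the claimed bound. For $\delta_k=0$, the report is constant and the bound is trivial. □

### A.5 Proof of Theorem 4.4

**Intermediate result.** Let $\gamma_\sigma$ be the centered Gaussian density of variance $\sigma^2$, and let $\mathrm{Lap}(t)=\frac12e^{-|t|}$.

**Lemma A.1.** *Let $0<p\le1$ and $\sigma^2=\log(e/p)$. The density $h=(1-p)\gamma_\sigma+p\,(\mathrm{Lap}*\gamma_\sigma)$ satisfies $|h'|\le4h$.*

*Proof.* Put $h_1=p\,(\mathrm{Lap}*\gamma_\sigma)$, so that $|h_1'|\le h_1$. Write $|t|=x\sigma^2$. Then $|\gamma_\sigma'(t)|=x\gamma_\sigma(t)$, which settles the case $x\le4$.

Suppose $x\ge4$. Jensen's inequality and $\sigma\ge1$ give
$$h_1(t)\ge\tfrac12e^{1-\sigma^2}e^{-|t|-\sigma}\ge e^{-(x+2)\sigma^2}.$$
Therefore
$$\frac{|\gamma_\sigma'(t)|}{h_1(t)}\le x\,e^{-\sigma^2(x^2/2-x-2)}\le4e^{-2}<1,$$
and $|h'|\le2h_1\le2h$. □

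*Proof of Theorem 4.4.* Proposition 3.1 gives the term $1/r$. For the other term, we use [9, Theorem 1]: *for every matrix $M$ with $m$ columns and every $0<\theta\le1$, there is a nonnegative diagonal matrix $D$ with $O(m/\theta^2)$ nonzero entries such that*
$$(1-\theta)\|Mx\|_{\ell_1}\le\|DMx\|_{\ell_1}\le(1+\theta)\|Mx\|_{\ell_1}\quad\text{for all }x.$$

Take $\theta=1/2$, rescale, and pad with zeros. This gives a linear map $J:\mathcal E\to\mathbb R^N$ with
$$\|u\|_1\le\|Ju\|_{\ell_1}\le3\|u\|_1,$$
where $N=C_0d\ge r$ for an absolute positive integer $C_0$. Since $|\langle g_k,u\rangle|\le\|Ju\|_{\ell_1}$, the Hahn–Banach theorem gives a matrix $A\in[-1,1]^{\mathcal R\times N}$ with $(AJu)_k=\langle g_k,u\rangle$. Its columns $a_1,\dots,a_N$ have Euclidean norm at most $\sqrt r$.

Set $p=r/N$ and $\sigma^2=\log(e/p)$. Define
$$Z_0=\sigma\sqrt r\,G+\sum_{i=1}^NB_iL_ia_i .$$
Here $G$ is a standard Gaussian in $\mathbb R^{\mathcal R}$, the $B_i$ are Bernoulli with mean $p$, the $L_i$ have density $\mathrm{Lap}$, and all are independent. The density of $Z_0$ is smooth, positive and even.

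Fix $i$. Since $rI-a_ia_i^{\mathsf T}$ is positive semidefinite, the Gaussian term splits into $\mathcal N(0,\sigma^2)\,a_i$ plus an independent Gaussian. Hence $Z_0$ has the law of $\zeta a_i+Z'$, where $\zeta$ has the density $h$ of Lemma A.1 and is independent of $Z'$.

It follows that shifting $Z_0$ by $ta_i$ changes the probability of any event by a factor at most $e^{4|t|}$. By continuity, the same holds for its density. Applying this to each column in turn, a shift by $AJu$ changes the log-density by at most $4\|Ju\|_{\ell_1}\le12\|u\|_1$.

Thus $Z=12Z_0$ satisfies (5), with $T=AJ$ and $\lambda_k(z)=z_k$. Each coordinate of $Z_0$ has variance at most
$$r\sigma^2+2pN\le3r\sigma^2.$$
Each coordinate is also a mixture of centered Gaussians, because Laplace variables are. Jensen's inequality therefore gives
$$p_k(0)\ge\frac1{12\sqrt{6\pi r\sigma^2}}.$$
Since $\sigma^2=O(\log(ed/r))$, Lemma 4.1 completes the proof. □

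### A.6 Proofs of Theorem 5.1 and Proposition 5.4

*Proof of Theorem 5.1.* Fix $v\ne0$ and let $S=\{a:a\cdot v=1\}$, which has $(n+1)/2$ elements. By isolation, $Y_S$ is independent of every $X_a$ with $a\notin S$. The posterior density of $U$ given $Y_S$, relative to the uniform law, therefore has the Fourier expansion
$$1+f(u),\qquad f(u)=\sum_{a\in S}m_a(-1)^{a\cdot u},\qquad m_a=\mathbb E[X_a|Y_S].$$
Since $f(u+v)=-f(u)$, comparing the inputs $u$ and $u+v$ under LDP gives
$$|f(u)|\le\tau.\tag{12}$$
For $\varepsilon=\infty$, this follows from nonnegativity of the density.

Parseval's identity gives $\sum_{a\in S}m_a^2\le\tau^2$. By Jensen's inequality, $\rho_a^2\le\mathbb Em_a^2$ for $a\in S$. Hence $\sum_{a\in S}\rho_a^2\le\tau^2$, and some $\rho_a^2$ is at most $2\tau^2/(n+1)$. □

*Proof of Proposition 5.4.* We may assume that all $\rho_a>0$. Zero CIL means that $\mathbb E[X_a|Y]$ depends only on $Y_a$. It therefore takes two values, $\alpha_a>0$ and $-\beta_a<0$.

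By isolation, its mean given $Y_{-a}$ is zero. Both values of $Y_a$ are thus possible given any possible value of $Y_{-a}$. Changing one coordinate at a time shows that every output vector is possible.

In the preceding proof, each $m_a$ now equals $\alpha_a$ or $-\beta_a$, and every combination occurs. Applying (12) at $u=0$ gives
$$\sum_{a\in S}\alpha_a\le\tau,\qquad\sum_{a\in S}\beta_a\le\tau.$$
Since $\rho_a=2\alpha_a\beta_a/(\alpha_a+\beta_a)\le(\alpha_a+\beta_a)/2$, we obtain $\sum_{a\in S}\rho_a\le\tau$. This proves the upper bound.

For mechanism (4), $\mathbb E[X_a|Y]=\tau Y_a/n$, so its CIL is zero. □

### A.7 Proof of Theorem 5.2

**Case $n<2^{10}r$.** Let $n'=2^m-1$ be the largest such number not exceeding $r$. Use the parity prior on $n'$ requested attributes, and make all other attributes independent fair bits. Every residual equals one.

Averaging over the additional bits and dropping their reports preserves LDP and isolation. Theorem 5.1 then gives $\min_k\rho_k\le2\tau/\sqrt r$. This suffices because $\log(en/r)$ is bounded.

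**Case $n\ge2^{10}r$.** Set
$$\ell=\min\{r,\lfloor\log_2(n/r)\rfloor-9\},\qquad b=\lceil r/\ell\rceil\le2r/\ell.$$

**Step 1: Test rows.** Draw $L=100b$ independent uniform vectors $z_i\in\{\pm1\}^b$. Symmetrization and the contraction principle [14] give
$$\mathbb E\sup_{\|\xi\|_2\le1}\Big(\mathbb E|z\cdot\xi|-\frac1L\sum_i|z_i\cdot\xi|\Big)\le2\sqrt{b/L}=\frac15.$$
Khinchine's inequality gives $\mathbb E|z\cdot\xi|\ge\|\xi\|_2/\sqrt2$. We can therefore fix the $z_i$ so that
$$\frac1L\sum_i|z_i\cdot\xi|\ge\frac12\|\xi\|_2\qquad\text{for all }\xi\in\mathbb R^b.$$

Split $[r]$ into $\ell$ blocks of size at most $b$. For every $i$ and every $\theta\in\{\pm1\}^\ell$, form a row that equals $\theta_jz_i$ on block $j$, truncated to the length of that block. There are $N_1=100b2^\ell$ such *test rows*. For $\xi\in\mathbb R^r$ with blocks $\xi^{(j)}$, padded with zeros,
$$\max_{\text{test rows }a}|a\cdot\xi|=\max_i\sum_j|z_i\cdot\xi^{(j)}|\ge\frac12\sum_j\|\xi^{(j)}\|_2\ge\frac{\|\xi\|_{\ell_1}}{2\sqrt b}.\tag{13}$$

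**Step 2: The prior.** Take $r$ columns of a Sylvester–Hadamard matrix whose order lies in $[r,2r)$. Stack the fewest copies needed to obtain $N_2\ge N_1$ *Hadamard rows*. Their columns are orthogonal, and $r\le N_2<N_1+2r$.

Let $A$ consist of the $r\times r$ identity matrix, followed by the test rows and the Hadamard rows. It has $M=r+N_1+N_2\le3N_2$ rows.

Draw $\omega$ uniformly from $[M]\times\{\pm1\}$. The unrequested attributes are the indicators, coded as $\pm1$, of the sets
$$\{(i,+1),(i,-1)\}\quad(i\le M),\qquad\{(i,-1)\}\cup\{(k,A_{ik}):k\le r\}\quad(i>r).\tag{14}$$
Requested attribute $k$ is $X_k(i,\pm1)=\pm A_{ik}$ on Hadamard rows, and $X_k=1$ elsewhere.

This uses $2M\le4N_1+6r\le2^9r2^\ell\le n$ attributes. Duplicate an unrequested attribute to reach exactly $n$.

**Step 3: The residuals.** The function $g(i,\pm1)=\pm A_{ik}$ has mean zero and is bounded by one. It sums to zero on every set in (14). By orthogonality of the Hadamard columns, $\langle g,X_j\rangle=(N_2/M)\mathbf 1\{j=k\}$ for requested $j$. Therefore
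$$\delta_k\ge N_2/M\ge1/3.$$

**Step 4: The converse.** Fix a possible output of an isolating $\varepsilon$-LDP mechanism. Write the posterior density of $\omega$ as $1+f$, and put $\xi_k=f(k,+1)$ for $k\le r$.

Each unrequested attribute is independent of $Y$, so $f$ sums to zero on every set in (14). The first family makes $f$ odd in its second argument. The second family then gives
$$f(i,\pm1)=\pm(A\xi)_i .$$
Comparing $(i,+1)$ with $(i,-1)$, as in (12), gives $|(A\xi)_i|\le\tau$. By (13), $\|\xi\|_{\ell_1}\le2\tau\sqrt b$.

Orthogonality of the Hadamard columns also gives
$$\mathbb E[X_k|Y]-\mathbb EX_k=\frac{N_2}{M}\,\xi_k.$$
Hence $\rho_k\le\delta_k\,\mathbb E|\xi_k|$, and
$$\min_{k\in\mathcal R}\frac{\rho_k}{\tau\delta_k}\le\frac{\mathbb E\|\xi\|_{\ell_1}}{\tau r}\le\frac{2\sqrt b}{r}\le\frac{2\sqrt2}{\sqrt{r\ell}}.$$
Since $\ell$ is at least an absolute constant times $\min\{r,\log(en/r)\}$, the theorem follows. □
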